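# The Gap of Auto-Encoding Sequential Monte Carlo after Training

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the proposals that auto-encoding sequential Monte Carlo (AESMC) learns. For a fixed proposal, its bound becomes tight as the number of particles $K$ grows. We show that training the proposal with the standard gradient estimator can destroy this property. Whenever $K$ is large and the bound is nearly tight, the gradient estimate is close to an explicit drift that does not depend on the proposal. If the drift is nonzero, every stationary proposal therefore has a gap bounded away from zero, however expressive the proposal family. In a linear Gaussian model, the gap is at least proportional to the sequence length, uniformly in large $K$. With two time steps we solve the training problem asymptotically: the proposal moves about $\sqrt{2\log K}$ standard deviations from its target, and the particles converge to a posterior with one tail cut off.

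## 1 Introduction

AESMC (Le et al., 2018), developed concurrently by Maddison et al. (2017) and Naesseth et al. (2018), learns a model and a proposal from an evidence lower bound (ELBO) given by sequential Monte Carlo (SMC). Le et al. make three observations about it:

- With more than one particle, the bound can be exactly tight only if the intermediate targets are marginals of the final posterior.
- The resampling term of the gradient is too noisy to use, so they drop it and accept a bias.
- Proposals trained with more particles are worse. They attribute this to a falling signal-to-noise ratio, as proved for importance sampling by Rainforth et al. (2018).

The first obstruction appears harmless, since the gap of a fixed proposal still vanishes as $K\to\infty$. But a trained proposal depends on $K$. We ask whether the gap vanishes *at the proposal where training stops*. In general it does not, and the reason connects all three observations.

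The closest earlier results concern a fixed proposal. Corenflos et al. (2021, Proposition 4.1) compute the large-$K$ limit of the biased gradient for the model parameters and show that the bias persists. Our drift is the analogue of their formula for proposal parameters. Moretti et al. (2019) find that a persistent bias makes the signal-to-noise ratio grow like $\sqrt K$, and take this as support for the biased estimator. Ścibior & Wood (2021) correct the model gradient but leave proposal learning largely open. Mastrototaro & Olsson (2024) analyze an online algorithm driven by the biased gradient at fixed $K$. Empirically, Naesseth et al. (2018) see little effect of the bias with four particles, while Lai et al. (2022) report that unbiased gradients can give tighter final bounds with more particles.

We go beyond these results by controlling the gradient estimate uniformly over all proposals with a small gap, including those that degenerate as $K$ grows. This yields lower bounds on the gap after training (Propositions 1–3), a description of the trained sampler in a solvable case (Proposition 4), and its effect on model learning (Proposition 5). We know of no earlier results of this kind.

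## 2 Background

### 2.1 State-Space Models

Fix observations $y_{1:T}$ and a model with latent states $x_t\in\mathbb R^d$, transition densities $f_t$ and emission densities $g_t$. Here $f_1$ is the initial density. Write

$$G_t(x_{1:t})=f_t(x_t|x_{1:t-1})\,g_t(y_t|x_{1:t}),\qquad \pi_t=p(x_{1:t}|y_{1:t}),\qquad Z=p(y_{1:T}).$$

As functions of the latent states, $f_t$ and $g_t$ are assumed positive and $C^1$, and $g_t$ is assumed bounded. The model is *Markov* if $f_t$ depends only on $x_{t-1:t}$ and $g_t$ only on $x_t$. We write $\nu(\psi)=\int\psi\,d\nu$.

### 2.2 Sequential Monte Carlo

A proposal is a sequence of positive densities $q_t(x_t|x_{1:t-1})$, which may depend on the observations. At step $t$, SMC draws $K$ conditionally independent paths $x^k_{1:t}$. Each is obtained by sampling an ancestor from $\hat\pi_{t-1}$ and extending it with $q_t$. It then sets

$$w_t^k=\frac{G_t}{q_t}(x^k_{1:t}),\qquad \bar w_t^k=\frac{w_t^k}{\sum_j w_t^j},\qquad \hat\pi_t=\sum_k\bar w_t^k\,\delta_{x_{1:t}^k},\qquad \hat Z_t=\prod_{j\le t}\frac1K\sum_k w_j^k .$$

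The estimate $\hat Z=\hat Z_T$ is unbiased for $Z$.

### 2.3 Auto-Encoding Sequential Monte Carlo

The ELBO is $\mathbb E\log\hat Z$, and its *gap* is

$$\Delta=\log Z-\mathbb E\log\hat Z\ \ge 0 .$$

For a fixed proposal, $\Delta\to0$ as $K\to\infty$ provided $\log\hat Z$ is uniformly integrable (Maddison et al., 2017; Naesseth et al., 2018).

The proposal has its own parameters $\phi$ and is sampled as $x_t=r_{t,\phi}(\xi_t,x_{1:t-1})$, where the law of the noise $\xi_t$ is fixed. The *AESMC update* is $\nabla_\phi\log\hat Z$, computed with the noise and the ancestor indices held fixed. We call $\phi$ *stationary* if this update has mean zero. These are the equilibria of stochastic gradient ascent (SGA).

## 3 Stationary Proposals

In this section, we isolate components of the update that do not involve the proposal density and use them to bound the gap. All proofs are in the appendices.

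### 3.1 Gradient Estimation

Let $v=(v_1,\dots,v_T)$, where each $v_t$ is a $C^1$ vector field on $\mathbb R^d$ with bounded derivative. Let $\Psi_t^\delta$ be its flow, and let $\Psi^\delta$ apply $\Psi_t^\delta$ to the $t$-th state of a path.

**Definition 1.** A proposal family is *closed under $v$* if through each $\phi=\phi(0)$ there is a differentiable curve $\phi(\delta)$ such that

$$r_{t,\phi(\delta)}(\xi,\Psi^\delta x_{1:t-1})=\Psi_t^\delta\, r_{t,\phi}(\xi,x_{1:t-1})\qquad\text{for all }t,\ \xi,\ x_{1:t-1}.$$

We call $v$ a *shift* if each $v_t$ is constant. The proposals $\mathrm{Normal}(\mu_t+B_tx_{t-1},\Sigma_t)$ with free offsets $\mu_t$, used by Naesseth et al. (2018), are closed under all shifts. Any family can be made closed under a given $v$ by adding one parameter.

**Claim 1.** *The component of the AESMC update along this curve is*

$$D(v)=\sum_{t=1}^T\hat\pi_t(\chi_t),\qquad \chi_t=\sum_{j\le t}v_j(x_j)\cdot\nabla_{x_j}\log G_t+\operatorname{div}v_t(x_t). \tag{1}$$

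Formula (1) defines $D(v)$ for every proposal, and the functions $\chi_t$ do not depend on the proposal. We define the *drift*

$$b(v)=\sum_{t=1}^T\pi_t(\chi_t).$$

### 3.2 Drift & Implications on the Bound

**Proposition 1.** *Suppose $\pi_t(e^{\alpha|\chi_t|})<\infty$ for some $\alpha>0$ and all $t$. For every $\varepsilon>0$ there are $\kappa>0$ and $K_0$, depending only on the model, $y_{1:T}$, $v$ and $\varepsilon$, such that for every proposal and every $K\ge K_0$,*

$$\Delta\le\kappa\quad\Longrightarrow\quad \mathbb E|D(v)-b(v)|\le\varepsilon .$$

*In particular, suppose $b(v)\neq0$ and take $\varepsilon=|b(v)|/2$. Then every stationary proposal of every family closed under $v$ has $\Delta>\kappa$, for all $K\geq K_0$.*

No moment condition is placed on the weights, and the family may change with $K$. The mechanism is that a small gap forces every intermediate particle approximation to be accurate. The update then equals the drift approximately, and keeps moving the proposal. It can stop only where the sampler makes errors of order one.

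The result also covers a proposal amortized over a fixed finite dataset, because a small average gap forces each sequence's gap to be small. The condition is then that the drifts of the sequences have a nonzero sum.

For Markov models we can say exactly when a nonzero drift exists.

**Proposition 2.** *Consider a Markov model in which $|\nabla\log G_t|$ has an exponential moment under $\pi_t$ for each $t$. Suppose $p(y_{t+1}|x_t)=\int G_{t+1}\,dx_{t+1}$ is $C^1$ and can be differentiated under the integral. For bounded $v$, Proposition 1 applies and*

$$b(v)=\sum_{t<T}\mathbb E\big[v_t(x_t)\cdot\nabla_{x_t}\log p(y_{t+1}|x_t)\,\big|\,y_{1:t+1}\big]. \tag{2}$$

*Moreover, exactly one of the following holds.*

1. *$\pi_t=p(x_{1:t}|y_{1:T})$ for all $t$.*
2. *There is a smooth, compactly supported $v$ with $b(v)\ne0$.*

The first alternative is the condition on the targets in Le et al. (2018, Proposition 2). Thus, for families closed under such fields, their necessary condition for exact tightness at finite $K$ is also necessary for *asymptotic* tightness after training.

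Formula (2) also indicates when the effect should be mild. Suppose the data come from the model and $v_t$ depends on them only through $y_{1:t}$. Each term then averages to zero over the data, by the usual mean-zero property of a score. So the average drift is small for such directions on large, well-specified datasets. This cancellation need not occur for a single sequence, under misspecification, or when the proposal looks ahead.

## 4 Linear Gaussian State Space Model

We now answer three further questions: 1) How does the gap scale with $T$? 2) What does the trained sampler converge to? 3) Is model learning affected? We use the model

$$x_0=0,\qquad x_t\sim\mathrm{Normal}(\theta_1x_{t-1},1),\qquad y_t\sim\mathrm{Normal}(\theta_2x_t,\sigma^2), \tag{3}$$

with $0<|\theta_1|<1$ and $\theta_2\ne0$. Le et al. (2018) take $\theta=(0.9,1)$ and $\sigma^2=0.1$.

### 4.1 Long Sequences

Let $D_t$ and $b_t$ be the update and the drift for a unit shift of $x_t$ alone. By (2) and Gaussian conditioning, $b_T=0$ and

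$$b_t=\theta_1\theta_2\,\frac{y_{t+1}-\mathbb E[y_{t+1}|y_{1:t}]}{\operatorname{Var}(y_{t+1}|y_{1:t})},\qquad t<T. \tag{4}$$

**Proposition 3.** *In model (3), the following hold.*

1. *For all $B,\varepsilon>0$ there are $\kappa>0$ and $K_0$, depending only on $(\theta,\sigma,B,\varepsilon)$, with this property. For every $T$, every $y_{1:T}$ with $\sum_t y_t^2\le BT$, every proposal and every $K\ge K_0$,*
$$\Delta\le\kappa T\quad\Longrightarrow\quad\sum_t\mathbb E|D_t-b_t|\le\varepsilon T.$$
2. *Let $y_1,y_2,\dots$ be drawn from the model. There are $\kappa>0$ and $K_0$, depending only on $(\theta,\sigma)$, such that almost surely, for all large $T$ and all $K\ge K_0$, every stationary proposal of every family closed under all shifts has*
$$\Delta>\kappa T .$$

For a fixed proposal, under mixing and integrability conditions, taking $K$ to be a large multiple of $T$ makes the gap small (Naesseth et al., 2018). After training, the gap per observation stays positive however fast $K$ grows with $T$.

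Part 1 also applies to families with shared parameters. Closure under a single shift with $|v_t|\le1$ and $|\sum_t v_tb_t|>\varepsilon T$ already forces $\Delta>\kappa T$ at stationary proposals.

### 4.2 Proposal Learning

Let $T=2$, and let $x$ be $x_1$ standardized so that its law given $y_1$ is $\pi=\mathrm{Normal}(0,1)$. Then

$$p(y_2|x)\ \propto\ h(x)=e^{-H(x-z)^2/2},$$

where $H>0$ and $z$ is a nonzero constant times $y_2-\mathbb E[y_2|y_1]$. Almost surely $z\neq0$, and by reflection we take $z>0$. The posterior of $x$ is

$$\rho=\mathrm{Normal}\Big(b,\frac1{1+H}\Big),\qquad b=\frac{Hz}{1+H}.$$

We use $q_1=\mathrm{Normal}(m,1)$ and $q_2=p(x_2|x_1,y_2)$, and we train $m$. The choice $m=0$ is the locally optimal proposal. Let $\hat\pi$ and $\hat\rho$ be the $x$-marginals of $\hat\pi_1$ and $\hat\pi_2$. Since $w_2\propto h(x)$, the update is

$$D=-\hat\pi(x)+H\big(z-\hat\rho(x)\big). \tag{5}$$

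Denote its mean by $U_K(m)$. A zero of $U_K$ remains stationary if the offset, slope and variance of $q_2$ are trained as well (Appendix A).

The function

$$F(c)=-\mathbb E_\pi[x\,|\,x>c]+H\big(z-\mathbb E_\rho[x\,|\,x>c]\big)$$

is continuous and decreases strictly from $F(-\infty)=b>0$ to $-\infty$. Let $c_*$ be its unique zero.

**Proposition 4.** *Let $n=\sqrt{2\log K}$.*

1. *For every fixed $m$, $\Delta\to0$ as $K\to\infty$.*
2. *Fix $\varepsilon>0$. For all large $K$, $U_K$ is positive on $(-\infty,\,n+c_*-\varepsilon]$ and negative on $[n+c_*+\varepsilon,\,\infty)$, so stationary points exist and all lie in between. From any initial value, SGA with step sizes $\alpha_j>0$, $\sum\alpha_j=\infty$, $\sum\alpha_j^2<\infty$ converges almost surely to the interval $[n+c_*-\varepsilon,\,n+c_*+\varepsilon]$.*
3. *Along any sequence of stationary points with $K\to\infty$,*
$$\hat\pi\to\pi(\cdot\,|\,x>c_*),\qquad \hat\rho\to\rho(\cdot\,|\,x>c_*)$$
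*weakly in probability. Furthermore,*
$$\Delta\to-\log\rho(x>c_*)>0,\qquad \operatorname{Var}(\log\hat Z)\to0,\qquad \mathbb E\sum_k(\bar w_1^k)^2\sim\frac{\mathbb E_\pi[x\,|\,x>c_*]}{\sqrt{2\log K}} .$$

Training moves the proposal until its leftmost particles reach only as far as $c_*$. Additional particles are spent on moving it further. The last formula says that the harmonic mean of the effective sample size is of order $\sqrt{\log K}$. Repeating the run would not reveal the error, since the estimates concentrate on the wrong value.

As an example, take the parameters of Le et al. (2018) and a value of $y_2$ one predictive standard deviation from its mean. Then $H\approx0.067$, $b\approx0.25$ and $c_*\approx-1.13$. The trained sampler discards about $7.6\%$ of the posterior, and its limiting gap is about $0.079$. With $K=1$, (5) gives the stationary point $m=b$ and the gap $\frac12(H-\log(1+H))\approx0.0011$. The gap after training with very many particles is thus about seventy times the gap after training with one.

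The threshold $\sqrt{2\log K}$ is the freezing point of the random energy model (Derrida, 1981; Bovier et al., 2002), and an instance of the sample size threshold of Chatterjee & Diaconis (2018). What is new is that training selects this threshold, together with a particular point in its critical window.

### 4.3 Model Learning

In the setting of Section 4.2, let the variance of $x_2$ given $x_1$ be a model parameter $\tau$. This changes only $H$ and $q_2$, so Proposition 4 still holds. The update for $\tau$ is $\hat\pi_2(\partial_\tau\log f_2)$.

**Proposition 5.** *Fix $\tau>0$ and data with $z\ne0$. For fixed $m$, the mean update for $\tau$ converges to the exact score $\partial_\tau\log p(y_{1:2})$. Along stationary values of $m$, it converges to a strictly smaller limit.*

The error has the same sign for every sequence, so it does not cancel over a dataset in which each sequence has its own $m$. At an interior maximum likelihood estimate of $\tau$, the limiting update is zero with untrained proposals and negative with trained ones. This bias differs from that of Corenflos et al. (2021), which vanishes for this parameter.

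## 5 Conclusions

We have shown that tightness of the AESMC bound for each fixed proposal need not survive training. The omitted resampling term leaves a drift that only a sampling error of order one can balance. This gives a second mechanism by which more particles harm proposal learning, and it persists when the gradient noise is averaged away. It also supports the alternating ELBOs of Le et al. (2018), whose importance sampling update for the proposal omits no term.

Our results concern multinomial resampling at every step. The constants in Propositions 1 and 3 are not explicit, and those propositions exclude good stationary points without asserting that training converges. We prove existence of stationary points and convergence of training only in the two-step model.

## References

- A. Bovier, I. Kurkova, M. Löwe. Fluctuations of the free energy in the REM and the $p$-spin SK models. *Ann. Probab.*, 2002.
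- S. Chatterjee, P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.
- A. Corenflos, J. Thornton, G. Deligiannidis, A. Doucet. Differentiable particle filtering via entropy-regularized optimal transport. *ICML*, 2021.
- P. Del Moral, A. Guionnet. On the stability of interacting processes with applications to filtering and genetic algorithms. *Ann. Inst. H. Poincaré Probab. Statist.*, 2001.
- B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B*, 1981.
- J. Lai, J. Domke, D. Sheldon. Variational marginal particle filters. *AISTATS*, 2022.
- T. A. Le, M. Igl, T. Rainforth, T. Jin, F. Wood. Auto-encoding sequential Monte Carlo. *ICLR*, 2018.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- C. J. Maddison et al. Filtering variational objectives. *NeurIPS*, 2017.
- A. Mastrototaro, J. Olsson. Online variational sequential Monte Carlo. *ICML*, 2024.
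- A. K. Moretti, Z. Wang, L. Wu, I. Drori, I. Pe'er. Particle smoothing variational objectives. arXiv:1909.09734, 2019.
- C. A. Naesseth, S. W. Linderman, R. Ranganath, D. M. Blei. Variational sequential Monte Carlo. *AISTATS*, 2018.
- T. Rainforth et al. Tighter variational bounds are not necessarily better. *ICML*, 2018.
- H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.
- A. Ścibior, F. Wood. Differentiable particle filtering without modifying the forward pass. arXiv:2106.10314, 2021.
- R. van Handel. Uniform time average consistency of Monte Carlo particle filters. *Stochastic Process. Appl.*, 2009.

## A Gradients

**Proof of Claim 1.** Fix the noise and the ancestors. By induction on $t$, moving from $\phi$ to $\phi(\delta)$ replaces every path by its image under $\Psi^\delta$. By change of variables, its weight becomes

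$$\frac{G_t(\Psi^\delta x_{1:t})\,\det\nabla\Psi_t^\delta(x_t)}{q_{t,\phi}(x_t|x_{1:t-1})}.$$

The logarithmic derivative at $\delta=0$ is $\chi_t(x_{1:t})$. Hence the derivative of $\log\sum_kw_t^k$ is $\hat\pi_t(\chi_t)$. Sum over $t$. ∎

**The parameters of $q_2$ in Section 4.2.** At $q_2=p(x_2|x_1,y_2)$, the weight $w_2$ does not depend on $x_2$. The derivative through the sampled $x_2$ therefore vanishes. The update for these parameters reduces to $-\sum_k\bar w_2^k\,\nabla\log q_2(x_2^k|x_1^k)$, with the gradient taken at fixed paths. Given the ancestors, the weights are fixed and each score has mean zero.

## B Proofs for Drift & Implications on the Bound

### B.1 A Small Gap Controls All Test Functions

Let $\mathcal F_t$ be generated by the first $t$ steps of SMC, and write $\mathbb E_t=\mathbb E[\,\cdot\,|\mathcal F_t]$. With $\hat Z_0=1$, the sampling rule gives

$$\mathbb E_{t-1}\big[\hat Z_t\hat\pi_t(\psi)\big]=\hat Z_{t-1}\,\hat\pi_{t-1}\Big(\int G_t\psi\,dx_t\Big). \tag{6}$$

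Let $h_t=\int G_{t+1}\cdots G_T\,dx_{t+1:T}$, with $h_T=1$. This function is positive and bounded. By (6),

$$M_t=\hat Z_t\hat\pi_t(h_t)/Z$$

is a positive martingale with $M_0=1$ and $M_T=\hat Z/Z$. Thus $\mathbb E[-\log M_t]$ is nondecreasing from $0$ to $\Delta$. We assume $\Delta<\infty$.

For $0\le s<t\le T$, define

$$\Gamma_{s,t}(\psi)=\frac{\hat Z_t\hat\pi_t(\psi)}{\mathbb E_s\hat Z_t},\qquad \nu_{s,t}(\psi)=\mathbb E_s\Gamma_{s,t}(\psi),\qquad \Delta_{s,t}=\mathbb E_s\log\frac{M_s}{M_t}.$$

By (6), $\nu_{s,t}$ is the probability measure proportional to $\hat\pi_s(dx_{1:s})\,G_{s+1}\cdots G_t\,dx_{s+1:t}$. It is the exact filter started from the particles at time $s$. Note that $\nu_{0,t}=\pi_t$ and $\hat\pi_t(\psi)=\Gamma_{s,t}(\psi)/\Gamma_{s,t}(1)$.

**Lemma 1.** *Let $\eta_{s,t}=(t-s)\big(8\sqrt{2\Delta_{s,t}}+2K^{-1/2}\big)$. For every proposal and every $\psi$ with $\psi/h_t$ bounded,*

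$$\mathbb E_s|\Gamma_{s,t}(\psi)-\nu_{s,t}(\psi)|\le \nu_{s,t}(h_t)\,\|\psi/h_t\|_\infty\,\eta_{s,t}.$$

*Proof.* We use the symmetrization and contraction inequalities (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.4). Let $e_k$ be independent uniform signs. For independent integrable $X_k$, independent of the signs,

$$\mathbb E\Big|\sum(X_k-\mathbb EX_k)\Big|\le2\,\mathbb E\Big|\sum e_kX_k\Big|,\qquad \mathbb E\Big|\sum e_k(X_k-\mathbb EX_k)\Big|\le2\,\mathbb E\Big|\sum(X_k-\mathbb EX_k)\Big|.$$

For real numbers $a_k$ and $|c_k|\le1$, we have $\mathbb E|\sum e_kc_ka_k|\le\mathbb E|\sum e_ka_k|$.

By scaling, assume $|\psi|\le h_t$. Set $\psi_t=\psi$ and $\psi_{j-1}=\int G_j\psi_j\,dx_j$, so that $|\psi_j|\le h_j$. By (6), $R_j=\hat Z_j\hat\pi_j(\psi_j)/Z$ is a martingale. Put

$$W_k=\hat Z_{j-1}w_j^k\,h_j(x^k_{1:j})/Z,\qquad c_k=(\psi_j/h_j)(x^k_{1:j}).$$

Given $\mathcal F_{j-1}$, the pairs $(W_k,c_k)$ are i.i.d., with $M_j=K^{-1}\sum W_k$ and $R_j=K^{-1}\sum c_kW_k$. Therefore

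$$\mathbb E_{j-1}|R_j-R_{j-1}|\le\frac2K\,\mathbb E_{j-1}\Big|\sum e_kW_k\Big|\le4\,\mathbb E_{j-1}|M_j-M_{j-1}|+\frac{2M_{j-1}}{\sqrt K}.$$

The last step splits $W_k$ into $W_k-M_{j-1}$ and $M_{j-1}$.

For $s\le j\le t$, Jensen's inequality and then Pinsker's inequality for the conditional density $M_t/M_s$ give

$$\mathbb E_s|M_j-M_s|\le\mathbb E_s|M_t-M_s|\le M_s\sqrt{2\Delta_{s,t}} .$$

Summing over $s<j\le t$ yields $\mathbb E_s|R_t-R_s|\le M_s\eta_{s,t}$. Finally,

$$\frac{R_t-R_s}{M_s}=\frac{\Gamma_{s,t}(\psi)-\nu_{s,t}(\psi)}{\nu_{s,t}(h_t)}.\qquad∎$$

### B.2 Proof of Proposition 1

Take any sequence of proposals and particle numbers with $K\to\infty$ and $\Delta\to0$. It suffices to show that $\hat\pi_t(\chi_t)\to\pi_t(\chi_t)$ in $L^1$ for each $t$. Write $\Gamma=\Gamma_{0,t}$.

By Lemma 1, $\Gamma(\psi)\to\pi_t(\psi)$ in $L^1$ whenever $\psi/h_t$ is bounded. Such functions are dense in $L^1(\pi_t)$, and $\mathbb E|\Gamma(\psi)|\le\pi_t(|\psi|)$. So the convergence extends to all $\psi\in L^1(\pi_t)$. In particular, $\Gamma(1)\to1$ in probability, and $\hat\pi_t(\psi)\to\pi_t(\psi)$ in $L^1$ for bounded $\psi$.

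It remains to control the tails of $\chi_t$. First,

$$\mathbb E(-\log M_t)_+\le\Delta+\mathbb E(\log M_t)_+\le\Delta+\mathbb E|M_t-1|\to0.$$

Since $h_t$ is bounded, $M_t\le C\,\Gamma(1)$. Hence $(-\log\Gamma(1))_+$ is uniformly integrable, and its mean tends to zero. For $\psi_A=|\chi_t|\mathbf 1\{|\chi_t|>A\}$, two applications of Jensen's inequality give

$$\alpha\,\mathbb E\hat\pi_t(\psi_A)\le\mathbb E\log\Gamma(e^{\alpha\psi_A})-\mathbb E\log\Gamma(1)\le\log\pi_t(e^{\alpha\psi_A})+o(1).$$

Both $\log\pi_t(e^{\alpha\psi_A})$ and $\pi_t(\psi_A)$ tend to zero as $A\to\infty$. This proves the convergence.

At a stationary proposal, $\mathbb ED(v)=0$, so $\mathbb E|D(v)-b(v)|\ge|b(v)|$. This gives the last assertion. ∎

### B.3 Proof of Proposition 2

The moment condition of Proposition 1 holds because $v_t$ and $\operatorname{div}v_t$ are bounded. In a Markov model,

$$G_t\chi_t=\operatorname{div}_{x_t}(G_tv_t)+v_{t-1}\cdot\nabla_{x_{t-1}}G_t,$$

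with no second term when $t=1$. For almost every $x_{t-1}$, the field $G_tv_t$ and its divergence are integrable in $x_t$. So the first term integrates to zero. The second integrates to $v_{t-1}\cdot\nabla p(y_t|x_{t-1})$. Integrating against $\pi_{t-1}$ and dividing by $p(y_t|y_{1:t-1})$ gives (2).

Alternative 1 says that every $h_t$ is constant almost everywhere. Since $h_t=\int G_{t+1}h_{t+1}\,dx_{t+1}$, backward induction shows that this holds exactly when every $p(y_{t+1}|x_t)$ is constant in $x_t$. In that case (2) vanishes for all $v$.

Otherwise, the gradient of some $p(y_{t+1}|\cdot)$ takes a value $u\ne0$ at some point. Let $v_t$ be $u$ times a nonnegative bump supported sufficiently near that point, and let the other fields be zero. Then (2) is positive. ∎

## C Proofs for the Linear Gaussian State Space Model

### C.1 Proof of Proposition 3

We apply Lemma 1 on windows of fixed length and use the forgetting of the exact filter. This windowing strategy follows Del Moral & Guionnet (2001) and, for time averages, van Handel (2009). Below, $C$ depends only on $(\theta,\sigma,B)$. We assume $\Delta\le T$ and write $u_t=(x_{t-1},x_t)$.

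**Gaussian estimates.** Let $\gamma=(1+|\theta_1|)/2$. Set $Y_0=0$ and $Y_t=1+\sum_{j=1}^T\gamma^{|t-j|}|y_j|$ for $t\geq1$. Then $\sum_tY_t^2\le CT$ by Young's inequality, and $Y_j\le\gamma^{-|t-j|}Y_t$ for $t\ge1$. We need two facts.

- **(a)** For $1\le s<t$, $p(y_{s+1:t}|x_s)\propto e^{-H(x_s-z)^2/2}$ for some $0<H\le1$ and $|z|\le CY_s$.
- **(b)** For $0\le s<t$, given $x_s$ and $y_{s+1:t}$, the vector $u_t$ is Gaussian with mean $Jx_s+\mu$ and covariance bounded by $C$. Here $|J|\le C\gamma^{t-s}$ and $|\mu|\le CY_t$.

To verify them, write $p(y_{j+1:t}|x_j=x)\propto e^{-H_jx^2/2+\beta_jx}$, with $H_t=\beta_t=0$. Put $A_j=1+\theta_2^2/\sigma^2+H_j$ and $k_j=\theta_2y_j/\sigma^2+\beta_j$. Completing the square gives

$$H_{j-1}=\theta_1^2\Big(1-\frac1{A_j}\Big),\qquad\beta_{j-1}=\frac{\theta_1k_j}{A_j},\qquad x_j\,|\,x_{j-1},y_{j:t}\sim\mathrm{Normal}\Big(\frac{\theta_1x_{j-1}+k_j}{A_j},\frac1{A_j}\Big).$$

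Thus $1/C\le H_j\le1$ for $j<t$, and $|\beta_j|+|k_j|\le CY_j$ for $j\ge1$. This proves (a). For (b), iterate the conditional laws and use $\sum_{j\le t}|\theta_1|^{t-j}Y_j\le CY_t$.

**Step 1: the gap controls the size of the particles.** Choose $\alpha\in(0,\frac12)$ and $\alpha'>0$ such that

$$\lambda:=\frac{\theta_1^2}{1-2\alpha}+\frac{\alpha'}{\alpha}<1 .$$

Let $\Lambda_t=\log\hat\pi_t\big(e^{\alpha x_t^2+\alpha'x_{t-1}^2}\big)\ge0$ and $\Lambda_0=0$. By (6), boundedness of $g_t$, a Gaussian integral and Jensen's inequality,

$$\mathbb E_{t-1}\Big[\frac{\hat Z_t}{\hat Z_{t-1}}e^{\Lambda_t}\Big]\le C\,\hat\pi_{t-1}\big(e^{\lambda\alpha x_{t-1}^2}\big)\le Ce^{\lambda\Lambda_{t-1}} .$$

Iterating gives $\mathbb E\big[\hat Z\exp\big((1-\lambda)\sum_t\Lambda_t\big)\big]\le C^T$. The model covariance of $y_{1:T}$ lies between $\sigma^2I$ and $CI$, so $-\log Z\le CT$. Jensen's inequality now yields

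$$(1-\lambda)\sum_t\mathbb E\Lambda_t\le CT-\log Z+\Delta\le CT,\qquad \hat\pi_t(|u_t|^2)\le C\Lambda_t. \tag{7}$$

**Step 2: forgetting.** Fix $L\ge1$. For each $t$, put

$$s=\max(t-L,0),\qquad \nu_t=\nu_{s,t},\qquad N_t=\Lambda_s+Y_s^2+Y_t^2 .$$

Then $\sum_t\mathbb EN_t\le CT$, with $C$ independent of $L$.

For $s\ge1$, the $x_s$-marginals of $\nu_t$ and $\pi_t$ are those of $\hat\pi_s$ and $\pi_s$ reweighted by the likelihood in (a). Reweighting by a decreasing function of $(x_s-z)^2$ cannot increase the mean of $(x_s-z)^2$. Also, $\pi_s(x_s^2)\le CY_s^2$ by (b) started at time $0$. Hence

$$\nu_t(x_s^2)+\pi_t(x_s^2)\le CN_t,$$

which is trivially true for $s=0$ as well. Both measures have the conditional law in (b). Therefore

$$|\nu_t(u_t)-\pi_t(u_t)|\le C\gamma^L\sqrt{N_t},\qquad\nu_t(|u_t|^2)\le CN_t. \tag{8}$$

**Step 3: sampling error in a window.** By (a), or by $h_T=1$, we have $\nu_t(h_t)/h_t(x_t)\le\exp(x_t^2+CY_t^2)$. Let $\psi\in\{1,x_{t-1},x_t\}$ and $A\ge1$. Apply Lemma 1 to $\psi\mathbf 1\{|u_t|\le A\}$. The remainder contributes at most $2\nu_t(|\psi|\mathbf 1\{|u_t|>A\})$. By (8),

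$$\mathbb E_s|\Gamma_{s,t}(\psi)-\nu_t(\psi)|\le Ae^{A^2+CN_t}\eta_{s,t}+CN_t/A. \tag{9}$$

Each increment of $\mathbb E[-\log M_j]$ belongs to at most $L$ windows, so $\sum_t\mathbb E\Delta_{s,t}\le L\Delta$.

**Proof of part 1.** Take any sequence of admissible horizons, data, proposals and particle numbers with $K\to\infty$ and $\Delta/T\to0$. Let $t$ be uniform on $\{1,\dots,T\}$ and independent of the sampler.

For fixed $L$, the variables $N_t$ are tight and $\eta_{s,t}\to0$ in probability. Since $A$ is arbitrary, (9) shows that $\Gamma_{s,t}(\psi)-\nu_t(\psi)\to0$ in probability for the three choices of $\psi$. As $\nu_t(u_t)$ is tight, taking ratios gives $\hat\pi_t(u_t)-\nu_t(u_t)\to0$ in probability.

This difference is bounded in $L^2$ by (7) and (8), so it also tends to zero in $L^1$. With (8),

$$\limsup\ \frac1T\sum_{j=1}^T\mathbb E|\hat\pi_j(u_j)-\pi_j(u_j)|\le C\gamma^L .$$

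Since $L$ is arbitrary, the left side is zero.

Finally, $\nabla\log G_j$ has at most two nonzero entries. They are affine in $u_j$, with slopes depending only on $(\theta,\sigma)$. Hence $\sum_j|D_j-b_j|\le C\sum_j|\hat\pi_j(u_j)-\pi_j(u_j)|$. Thus $T^{-1}\sum_j\mathbb E|D_j-b_j|\to0$ along every such sequence, which is equivalent to part 1.

**Proof of part 2.** By Young's inequality, $\sum_ty_t^2$ is at most a constant times the sum of squares of the Gaussian noises in (3). So, for a deterministic $B$, almost surely $\sum_{t\le T}y_t^2\le BT$ for large $T$.

The standardized prediction errors in (4) are i.i.d. standard normal, and the predictive variances are bounded. So, for a deterministic $\varepsilon>0$, almost surely $\sum_t|b_t|>\varepsilon T$ for large $T$. Stationarity gives $\mathbb ED_t=0$ for all $t$, and hence $\sum_t\mathbb E|D_t-b_t|>\varepsilon T$. Part 1 then forces $\Delta>\kappa T$. ∎

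### C.2 Proof of Proposition 4

We first find the limit of the sampler when its proposal moves with $K$. The proof uses the truncated second moment method familiar from the random energy model.

**Lemma 2.** *Let $K\to\infty$ along a sequence with $m-n\to c_-\in[-\infty,\infty)$ and $m+n\to c_+\in(-\infty,\infty]$. Put $I=(c_-,c_+)$. For every continuous $\psi$ of polynomial growth and every $1\le p<\infty$,*

$$\hat\pi(\psi)\to\mathbb E_\pi[\psi\,|\,I],\qquad\hat\rho(\psi)\to\mathbb E_\rho[\psi\,|\,I],\qquad\log(\hat Z/Z)\to\log\rho(I)\qquad\text{in }L^p.$$

*Proof.* Since $n\to\infty$, $I$ is a half-line or $\mathbb R$. Also $|m|\le n+O(1)$. Let $X_k=m+\xi_k$ be the first-step particles and $a_k$ the resampled indices. Let $W(x)=\exp\big(((x-m)^2-x^2)/2\big)$ be the density of $\pi$ relative to $q_1$. Define

$$S(\psi)=\frac1K\sum_kW(X_k)\psi(X_k),\qquad R(\psi)=\frac{S(1)}K\sum_k(h\psi)(X_{a_k}).$$

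Their means are $\pi(\psi)$ and $\pi(h\psi)$. Moreover $\hat\pi=S/S(1)$, $\hat\rho=R/R(1)$ and $\hat Z/Z=R(1)/\pi(h)$.

*Convergence in probability.* Let $J\subset I$ be a compact interval of positive length. For some $\delta>0$ and all large $K$, we have $|x-m|\le n-\delta$ on $J$. Since $K=e^{n^2/2}$, it follows that $W/K\le e^{-n\delta/2}$ on $J$. Hence

$$\operatorname{Var}S(\psi\mathbf 1_J)\le\pi(\psi^2)\,e^{-n\delta/2}. \tag{10}$$

The probability that some particle lies outside $[m-n,m+n]$ is at most $2/(n\sqrt{2\pi})$, which tends to zero. The expected contribution of $[m-n,m+n]\setminus J$ to $S(|\psi|)$ tends to $\pi(|\psi|\mathbf 1_{I\setminus J})$, which is arbitrarily small for large $J$. Thus $S(\psi)\to\pi(\psi\mathbf 1_I)$ in probability.

Given the first step, $R(\psi)$ has mean $S(h\psi)$ and variance at most $S(1)S(h^2\psi^2)/K$. Hence $R(\psi)\to\pi(h\psi\mathbf 1_I)$ in probability. The three limits therefore hold in probability.

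*Moments.* It remains to bound all moments uniformly in $K$. Fix $J$, put $\beta=\pi(h\mathbf 1_J)/4$, and let

$$E=\{S(h)\ge2\beta,\ R(1)\ge\beta\}.$$

By (10) and Chebyshev's inequality, $\mathbb P(S(h)<2\beta)=O(e^{-n\delta/2})$. On $\{S(h)\ge2\beta\}$, using $h\le1$, the conditional probability that $R(1)<\beta$ is at most $4S(1)/(KS(h))\le2S(1)/(\beta K)$. Thus $\mathbb P(E^c)$ decays faster than every power of $n$.

On $E$ we have $S(1)\ge2\beta$, and

$$|\hat\pi(\psi)|^p\le S(|\psi|^p)/\beta,\qquad|\hat\rho(\psi)|^p\le R(|\psi|^p)/\beta,\qquad|\log R(1)|^p\le C_{p,\beta}\,(1+R(1)).$$

The right sides have bounded means.

On $E^c$, the three quantities are bounded by a polynomial in $|m|+\max_k|\xi_k|$. For $\log R(1)$, this holds because it lies between the extreme values of $\log W(X_j)+\log h(X_k)$. All moments of such a polynomial grow at most polynomially in $n$. By Cauchy–Schwarz, the contribution of $E^c$ tends to zero. ∎

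**Part 1** is Lemma 2 with $I=\mathbb R$.

**Part 2.** Both $\hat\pi(x)$ and $\hat\rho(x)$ lie between the extreme particles, and $\mathbb E\max_k\xi_k\le n$. So (5) gives

$$|U_K(m)-(1+H)(b-m)|\le(1+H)\,n .$$

Suppose the asserted signs fail along a sequence with $K\to\infty$. By this bound, $|m|\le n+O(1)$ along it, so Lemma 2 applies on a subsequence. There are two cases.

- If $c_+=\infty$, then $U_K(m)\to F(c_-)$. This is positive for $c_-\le c_*-\varepsilon$ and negative for $c_-\ge c_*+\varepsilon$.
- If $c_+<\infty$, then $m\to-\infty$, and
$$U_K(m)\to-\mathbb E_\pi[x\,|\,x<c_+]+H\big(z-\mathbb E_\rho[x\,|\,x<c_+]\big)>b>0.$$

Both cases contradict the failure. The function $U_K$ is continuous, by dominated convergence after summing over the ancestor indices. It therefore has a zero.

For SGA, fix such a $K$ and let $V(m)$ be the squared distance from $m$ to the stated interval. Then $V'$ is 2-Lipschitz and $V'U_K\le0$. By (5), $\mathbb ED^2\le C_K(1+V(m))$. Hence the iterates $m_{j+1}=m_j+\alpha_jD$ satisfy

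$$\mathbb E[V(m_{j+1})\,|\,m_0,\dots,m_j]\le(1+C_K\alpha_j^2)V(m_j)+C_K\alpha_j^2-\alpha_j|V'U_K|(m_j).$$

The theorem of Robbins & Siegmund (1971) states that a nonnegative process satisfying such an inequality, with summable multiplicative and additive errors, converges almost surely, and that the subtracted terms are almost surely summable. If $\lim V(m_j)>0$, then $|V'U_K|(m_j)$ is eventually bounded away from zero. This contradicts $\sum\alpha_j=\infty$.

**Part 3.** By part 2, stationary points satisfy $m-n\to c_*$. Lemma 2 with $I=(c_*,\infty)$ gives every assertion except the last.

For the last, $\bar w_1^k=e^{-m\xi_k}/\sum_je^{-m\xi_j}$ has derivative $-m\bar w_1^k(1-\bar w_1^k)$ in $\xi_k$. Gaussian integration by parts gives

$$\mathbb E\hat\pi(x)=m+\sum_k\mathbb E[\xi_k\bar w_1^k]=m\,\mathbb E\sum_k(\bar w_1^k)^2 .$$

The left side tends to $\mathbb E_\pi[x\,|\,x>c_*]>0$, and $m\sim n$. ∎

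### C.3 Proof of Proposition 5

The second-step weights do not depend on $x_2$, which is drawn from $p(x_2|x_1,y_2)$. By Fisher's identity, the mean update is $\mathbb E\hat\rho(\psi)$, where

$$\psi(x)=\partial_\tau\log p(y_2|x)=\frac{\theta_2^2}{2(\theta_2^2\tau+\sigma^2)}\big(H(x-z)^2-1\big).$$

By Lemma 2, this converges to $\rho(\psi)=\partial_\tau\log p(y_{1:2})$ for fixed $m$. Along stationary points it converges to $\mathbb E_\rho[\psi\,|\,x>c_*]$.

Since $F(b)<-b+H(z-b)=0$, we have $c_*<b<z$. Put $a=(c_*-b)\sqrt{1+H}<0$ and $\zeta=(z-b)\sqrt{1+H}>0$. For a standard normal $\xi$, let $\lambda=\mathbb E[\xi\,|\,\xi>a]>0$, so that $\mathbb E[\xi^2\,|\,\xi>a]=1+a\lambda$. Then

$$\mathbb E_\rho[(x-z)^2\,|\,x>c_*]-\mathbb E_\rho[(x-z)^2]=\frac{\lambda\,(a-2\zeta)}{1+H}<0 .\qquad∎$$
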